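# A Short Proof of the Exponential Coupling Theorem for Adaptive Sequential Monte Carlo Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Del Moral, Doucet and Jasra proved that a sequential Monte Carlo algorithm with adaptive resampling times coincides, over any fixed number of resampling steps and outside an exponentially unlikely event, with an algorithm whose resampling times are deterministic. They assume potentials bounded above and away from zero, Lipschitz criteria, randomized thresholds and finite limiting resampling times. We give a short, self-contained proof of this theorem and of the accompanying concentration inequality under the same assumptions, including the time-uniform form of the inequality under their mixing condition. Both results follow from one lemma on weighted averages, proved by drawing the particles one at a time. No moment inequality or expansion of the nonlinear semigroup is needed, and the concentration constants improve.

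**Key-words:** Sequential Monte Carlo, adaptive resampling, Feynman-Kac models, coupling, Hoeffding's lemma.

## 1 Introduction

Sequential Monte Carlo methods approximate a sequence of distributions by a population of $N$ weighted particles, which is resampled from time to time. In practice, resampling is triggered when a statistic such as the effective sample size crosses a threshold. The resampling times are then random, whereas most of the theory treats deterministic ones.

Del Moral, Doucet and Jasra [3, 4] connected the two settings. Their coupling theorem [3, Theorem 2.3] says that the adaptive algorithm agrees with a deterministically scheduled one, except with probability exponentially small in $N$. It comes with a concentration inequality [3, Theorems 2.4 and 5.6] whose constants are explicit and, for mixing models, uniform in time. This article gives a simpler proof of both.

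The difficulty is that particle estimates are ratios. In [3], each ratio is expanded into a linear term and a quadratic remainder. The remainder is controlled through a Khintchine inequality for moments of every order, and two separate tail bounds are then balanced. For general criteria, further moment and tail estimates are imported from [2, Section 7.4].

We do not expand the ratio. We replace the laws of the particles by their sampled values, one particle at a time. Each replacement changes the ratio by $O(1/N)$, and a one-line covariance identity shows that the mean change is $O(1/N^2)$. Hoeffding's lemma then bounds the Laplace transform of the whole error. Jensen's inequality carries this bound over to general criteria, and a union bound gives the coupling theorem.

Several other routes to concentration are known. The shortest we know is an induction in time, applying Hoeffding's inequality and treating numerators and denominators separately; see [7], [1, Theorem 9.4.12] and [6]. Its constants deteriorate with each generation, so the uniform statement needs a second argument. Summing local errors by the triangle inequality, as in [2, Section 7.4], gives uniform bounds, but the constant is the square of a sum over generations, where [3] has a single sum. Del Moral and Rio [5] obtain finer inequalities for more general models, again through a second-order expansion. Here one argument gives the fixed-time, explicit and uniform statements together.

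The closest work in method is that of Journel and Rousset [10]. For continuous-time Fleming-Viot systems, they exponentiate the same ratio process, estimate it by generator calculus, and absorb the bias into the prefactor, as we do. Exposing variables one at a time is the idea behind the method of bounded differences [11], and writing the bias of a ratio as a covariance goes back to Hartley and Ross [8]. The telescoping sum and the stability estimates in the appendix are classical [2]. The coupling and the randomization of the thresholds are those of [3]. Our contribution is Lemma 3.1 and its use in place of the concentration analysis of [3].

### 1.1 Structure of the Article

Section 2 defines the algorithms and states the two theorems. Section 3 proves the concentration inequality, and Section 4 deduces the coupling theorem. The appendix bounds the constants for mixing models; the coupling theorem does not use it.

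## 2 The Main Result

### 2.1 Notation and path space distributions

We write $\mu(f)=\int f\,d\mu$ and $\operatorname{osc}(f)=\sup f-\inf f$. The set of measurable functions on $S$ with $\operatorname{osc}(f)\le1$ is $\operatorname{Osc}_1(S)$. Empty products equal $1$.

Let $(X_k)_{k\ge0}$ be a Markov chain on measurable spaces $E_k$, with transitions $M_k$. Put $X_{0:s}=(X_0,\dots,X_s)$ and $E_{0:s}=E_0\times\dots\times E_s$. The potentials $G_k$ on $E_k$ satisfy

$$(G)\qquad 0<\inf G_k\le\sup G_k<\infty\qquad(k\ge1).$$

For $t\le s$, define a weight and a probability measure on $E_{0:s}$ by

$$W_{t,s}(x)=\prod_{t<k\le s}G_k(x_k),\qquad \pi_{t,s}(f)=\frac{\mathbb E[f(X_{0:s})\,W_{0,t}(X)]}{\mathbb E[W_{0,t}(X)]}.$$

### 2.2 Adaptive algorithms and criteria

The state of an algorithm consists of counters $(n,t,s)$ and a population $\xi^1,\dots,\xi^N\in E_{0:s}$. Here $n$ is the number of selections so far, $t$ is the time of the last one, and $s$ is the current time. Initially the counters are zero and the particles are independent copies of $X_0$. There are two moves.

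* **Mutation.** The paths are extended independently using $M_{s+1}$. The counters become $(n,t,s+1)$.
* **Selection.** Given the state, $N$ new paths are drawn independently, from laws whose average is
$$\Psi=\frac{\sum_jW_{t,s}(\xi^j)\,\delta_{\xi^j}}{\sum_jW_{t,s}(\xi^j)}.$$
The counters become $(n+1,s,s)$.

Any measurable choice of these laws is allowed. The scheme of [3], for weights at most $1$, draws the $i$-th path from $W_{t,s}(\xi^i)\delta_{\xi^i}+(1-W_{t,s}(\xi^i))\Psi$. Multinomial, residual and stratified resampling also qualify.

The criteria are real functionals $\mathcal H^{(n)}_{t,s}$ of a probability measure on $E_{0:s}$. As in [3, 4], we assume that there are measures $H^{(n)}_{t,s}$ on bounded test functions such that

$$(H)\qquad\big|\mathcal H^{(n)}_{t,s}(\mu)-\mathcal H^{(n)}_{t,s}(\nu)\big|\le\int|[\mu-\nu](h)|\,H^{(n)}_{t,s}(dh),\qquad L^{(n)}_{t,s}:=\int\operatorname{osc}(h)\,H^{(n)}_{t,s}(dh)<\infty.$$

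Such integrals presuppose that $(h,x)\mapsto h(x)$ and $h\mapsto\operatorname{osc}(h)$ are measurable. With $W=W_{t,s}$, the four criteria of [3] are

$$\mu(W\ge c),\qquad\mu(W),\qquad\mu(W^2)/\mu(W)^2-1,\qquad-\mu(\log W).$$

Under $(G)$, each is a Lipschitz function of one or two integrals of bounded functions, so $(H)$ holds.

Given thresholds $a_n$, let $I_n$ be either $[a_n,\infty)$ or $(-\infty,a_n]$. The **adaptive algorithm** selects when $\mathcal H^{(n)}_{t,s}(\frac1N\sum_i\delta_{\xi^i})\in I_n$, and mutates otherwise. Its populations just before and just after the $n$-th selection are $\mathcal Y_n$ and $\widehat{\mathcal Y}_n$. For $n=0$, both denote the initial population.

### 2.3 The limiting particle model

The limiting resampling times are

$$t_{-1}=t_0=0,\qquad t_{n+1}=\inf\{s\ge t_n:\ \mathcal H^{(n)}_{t_n,s}(\pi_{t_n,s})\in I_n\}.\tag{2.1}$$

As in the construction of [3], we consider throughout thresholds for which $t_0<t_1<\cdots$ are finite. The **reference algorithm** selects when $s=t_{n+1}$, and mutates otherwise. Its populations $\mathcal X_n,\widehat{\mathcal X}_n$ are defined in the same way as $\mathcal Y_n,\widehat{\mathcal Y}_n$.

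We couple the algorithms by giving them the same initial population. Whenever their states are equal and their rules prescribe the same move, one draw serves both. Otherwise they move independently. Each algorithm thus keeps its own transition law. Let

$$B_m=\big\{\exists\,n\le m:\ (\mathcal Y_n,\widehat{\mathcal Y}_n)\ne(\mathcal X_n,\widehat{\mathcal X}_n)\big\},$$

where a selection that never takes place counts as a disagreement. The event $B_0$ is empty.

On $S_n=E_{0:t_n}$, set

$$\eta_n=\pi_{t_{n-1},t_n},\qquad\eta_n^N=\frac1N\sum_{i=1}^N\delta_{\mathcal X_n^i},\qquad\mathcal G_n=W_{t_{n-1},t_n}.$$

For $p\le n$, the Feynman-Kac semigroup and its normalized version are

$$Q_{p,n}f(x)=\mathbb E\Big[f(X_{0:t_n})\prod_{p\le k<n}\mathcal G_k(X)\ \Big|\ X_{0:t_p}=x\Big],\qquad P_{p,n}f=\frac{Q_{p,n}f}{Q_{p,n}1}.$$

The Markov property gives $Q_{p,n}=Q_{p,k}Q_{k,n}$ for $p\le k\le n$, and $\eta_n$ is proportional to $\eta_0Q_{0,n}$. Our constants, all finite by $(G)$, are

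$$q_{p,n}=\frac{\sup Q_{p,n}1}{\inf Q_{p,n}1},\qquad\sigma_n(f)=\sum_{p=0}^nq_{p,n}^2\operatorname{osc}(P_{p,n}f),\qquad\sigma_n=\sum_{p=0}^nq_{p,n}^2.$$

Since $P_{p,n}$ is a Markov kernel, every $f\in\operatorname{Osc}_1(S_n)$ satisfies $\operatorname{osc}(P_{p,n}f)\le1$ and $\sigma_n(f)\le\sigma_n$.

### 2.4 Statement of the results

Fix $m\ge1$. The tests up to the $m$-th selection are indexed by

$$T_m=\{(n,s):\ 0\le n<m,\ t_n\le s\le t_{n+1}\},$$

a set with $t_m+m$ elements. Put

$$\Delta_m=\min_{(n,s)\in T_m}\big|\mathcal H^{(n)}_{t_n,s}(\pi_{t_n,s})-a_n\big|,\qquad K_m=\max_{(n,s)\in T_m}\big(1\vee L^{(n)}_{t_n,s}\big)^2\sigma_{n+1}.$$

**Theorem 2.1 (Exponential coupling).** *Assume $(G)$ and $(H)$, with finite limiting times as in Section 2.3. For fixed thresholds and all $m,N\ge1$,*

$$\mathbb P(B_m)\le6\,(t_m+m)\exp\big(-2N\Delta_m^2/K_m\big).\tag{2.2}$$

*Suppose that the thresholds are a realization, drawn beforehand, of a sequence $A=(A_n)_{n\ge0}$ in which each $A_n$ has an atomless law. Then, almost surely, for all $m,N\ge1$,*

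$$\mathbb P(B_m\mid A)\le e\cdot\exp\big(-N\epsilon(m)^2\big),\tag{2.3}$$

*where $\epsilon(m)>0$ depends only on the model and on $A_0,\dots,A_{m-1}$.*

This contains [3, Theorem 2.3], with $c_1(m)=e$ and $c_2(m)=1$. The $A_n$ need not be independent.

For the uniform estimate, consider the Markov chain of excursions $U_0=X_0$, $U_p=(X_{t_{p-1}+1},\dots,X_{t_p})$, with multi-step transitions $\mathcal M_{p,k}$. The potential $\mathcal G_p$ is a function of $U_p$. Say that a functional of $(U_k)_{k\ge p}$ *has ratio at most $r$* if, for some $c>0$, it lies in $[c,rc]$ almost surely from every starting point $U_p=x$. The mixing assumption of [3] (condition $(\mathcal M)_m$ together with (5.4) there) is the following.

$(M)$ There are an integer $\ell\ge1$, a number $\delta\in(0,1]$ and finite constants $\underline r,\bar r\ge1$ such that, for every $p\ge0$:

* $\mathcal M_{p,p+\ell}(x,\cdot)\ge\delta\,\mathcal M_{p,p+\ell}(y,\cdot)$ for all $x,y$;
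* $\prod_{p\le k<p+\ell}\mathcal G_k$ has ratio at most $\bar r$, and $\prod_{p<k<p+\ell}\mathcal G_k$ has ratio at most $\underline r$.

**Theorem 2.2 (Concentration).** *Assume $(G)$, and run the reference algorithm with any deterministic schedule $0=t_0<t_1<\cdots$. For $n\ge0$, $N\ge1$, $\epsilon\ge0$ and nonconstant $f\in\operatorname{Osc}_1(S_n)$,*

$$\mathbb P\big(|[\eta_n^N-\eta_n](f)|\ge\epsilon\big)\le6\exp\big(-2N\epsilon^2/\sigma_n(f)\big).\tag{2.4}$$

*If $(M)$ also holds and $f$ depends only on the coordinates $x_k$ with $t_{n-1}\le k\le t_n$, then, for every $n$,*

$$\sigma_n(f)\le2\ell\,\underline r\,\bar r^3/\delta^4.\tag{2.5}$$

Applied to $f/2$ when $\|f\|_\infty\le1$, this gives both assertions of [3, Theorem 2.4]. It also contains the explicit bounds of [3, Theorem 5.6], whose abstract model is the case $t_n=n$. Those bounds have the same prefactor $6$. With $\beta$ denoting the Dobrushin coefficient, their exponents are

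$$\frac{N\epsilon^2}{32\sum_pq_{p,n}^3\,\beta(P_{p,n})}\qquad\text{and}\qquad\frac{N\epsilon^2\delta^5}{32\,\ell\,\underline r\,\bar r^3}.$$

Ours are larger by factors of at least $64$ and $32$ respectively.

## 3 Concentration analysis

We use two elementary facts about a random variable $D$ with values in an interval of length $c$:

$$\operatorname{Var}(D)\le c^2/4,\qquad\log\mathbb E\,e^{\lambda D}\le\lambda\,\mathbb ED+\lambda^2c^2/8\quad(\lambda\in\mathbb R).\tag{3.1}$$

The first holds because $D$ is within $c/2$ of the midpoint. The second is Hoeffding's lemma [9]. It follows from the first, since the second derivative of its left side is the variance of $D$ under a tilted law.

### 3.1 A key lemma on weighted averages

**Lemma 3.1.** *Let $w$ and $v$ be measurable functions, with $1\le w\le q$ and with $v$ taking values in a closed interval $J$ of length $b\le1$. For a nonzero finite measure $\mu$, put $R(\mu)=\mu(wv)/\mu(w)\in J$. If $\xi^1,\dots,\xi^N$ are independent with laws $\nu_1,\dots,\nu_N$, then for all $\lambda\in\mathbb R$,*

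$$\mathbb E\exp\Big(\lambda\Big[R\Big(\sum_i\delta_{\xi^i}\Big)-R\Big(\sum_i\nu_i\Big)\Big]\Big)\le\exp\Big(\frac{q^2b\,(2|\lambda|+\lambda^2)}{8N}\Big).$$

**Proof:** Set $\mu_i=\sum_{j\le i}\delta_{\xi^j}+\sum_{j>i}\nu_j$. The difference in brackets is the sum of the increments $D_i=R(\mu_i)-R(\mu_{i-1})$. Fix $i$ and condition on $\xi^1,\dots,\xi^{i-1}$, writing $\mathbb E_i$ for the conditional expectation. Then $\mu_{i-1}$ and $\rho=\mu_i-\delta_{\xi^i}$ are fixed. The total weight $Z=\mu_i(w)$ is at least $N$ and ranges in an interval of length at most $q$.

*Range of $D_i$.* Adding one point to a weighted average gives

$$R(\mu_i)-R(\rho)=\frac{w(\xi^i)}{Z}\,\big(v(\xi^i)-R(\rho)\big).$$

(If $N=1$, then $\rho=0$ and we take for $R(\rho)$ any point of $J$.) The fraction lies in $[0,q/N]$, and the interval $J-R(\rho)$ contains $0$. So the right side lies in $\frac qN(J-R(\rho))$, and $D_i$ ranges in an interval of length $qb/N$.

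*Mean of $D_i$.* We have $ZD_i=\mu_i(wv)-R(\mu_{i-1})\,\mu_i(w)$. Since $\mathbb E_i\,\mu_i=\mu_{i-1}$, this gives $\mathbb E_i[ZD_i]=0$. By Cauchy-Schwarz and (3.1),

$$|\mathbb E_iD_i|=\frac{|\operatorname{Cov}_i(Z,D_i)|}{\mathbb E_iZ}\le\frac1N\cdot\frac q2\cdot\frac{qb}{2N}.$$

Hoeffding's lemma and $b^2\le b$ now give $\mathbb E_i\,e^{\lambda D_i}\le\exp\big(q^2b\,(2|\lambda|+\lambda^2)/(8N^2)\big)$. Apply this successively for $i=N,\dots,1$. ∎

### 3.2 The concentration inequality

We prove (2.4) for an average over test functions, which is the form required by $(H)$. The inequality (2.4) itself is the case $\kappa=\delta_f$.

**Proposition 3.2.** *Assume $(G)$ and let $\sigma>0$. Let $\kappa$ be a probability measure on a family of functions $f\in\operatorname{Osc}_1(S_n)$ with $\sigma_n(f)\le\sigma$. Then $V=\int|[\eta_n^N-\eta_n](f)|\,\kappa(df)$ satisfies*

$$\mathbb P(V\ge\epsilon)\le6\exp(-2N\epsilon^2/\sigma)\qquad(\epsilon\ge0).$$

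**Proof:** Fix $f$ in the family, and put

$$R_p(\mu)=\frac{\mu(Q_{p,n}f)}{\mu(Q_{p,n}1)},\qquad u_p=R_p(\eta_p^N)\quad(0\le p\le n),\qquad u_{-1}=R_0(\eta_0).$$

Thus $u_n-u_{-1}=[\eta_n^N-\eta_n](f)$.

Given $\mathcal X_0,\dots,\mathcal X_{p-1}$, the particles $\mathcal X_p^i$ are independent. By the definition of the two moves, the sum of their laws $\nu_i$ is proportional to $\eta_{p-1}^NQ_{p-1,p}$, or to $\eta_0$ if $p=0$. Hence $R_p(\sum_i\nu_i)=u_{p-1}$. Lemma 3.1, with $w=Q_{p,n}1/\inf Q_{p,n}1$ and $v=P_{p,n}f$, gives

$$\mathbb E\big[e^{\lambda(u_p-u_{p-1})}\mid\mathcal X_0,\dots,\mathcal X_{p-1}\big]\le\exp\Big(q_{p,n}^2\operatorname{osc}(P_{p,n}f)\,\frac{2|\lambda|+\lambda^2}{8N}\Big).$$

Applying this successively for $p=n,\dots,0$, we get

$$\mathbb E\,e^{\lambda[\eta_n^N-\eta_n](f)}\le\exp\Big(\frac{\sigma(2|\lambda|+\lambda^2)}{8N}\Big).$$

For $\lambda\ge0$, Jensen's inequality and $e^{|x|}\le e^x+e^{-x}$ yield

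$$\mathbb P(V\ge\epsilon)\le e^{-\lambda\epsilon}\int\mathbb E\,e^{\lambda|[\eta_n^N-\eta_n](f)|}\,\kappa(df)\le2\exp\Big(-\lambda\epsilon+\frac{\sigma(2\lambda+\lambda^2)}{8N}\Big).$$

At $\lambda=4N\epsilon/\sigma$, the right side is $2e^{\epsilon}\exp(-2N\epsilon^2/\sigma)$. Since $V\le1$, only $\epsilon\le1$ matters, and then $2e^\epsilon<6$. ∎

## 4 Asymptotic analysis

### 4.1 Comparison of the two algorithms

**Proof of (2.2):** We may assume $\Delta_m>0$. For $(n,s)\in T_m$, let $\pi^N_{t_n,s}$ be the empirical measure of the reference population when its counters are $(n,t_n,s)$, and put

$$d_{n,s}=\big|\mathcal H^{(n)}_{t_n,s}(\pi^N_{t_n,s})-\mathcal H^{(n)}_{t_n,s}(\pi_{t_n,s})\big|.$$

Suppose that $d_{n,s}<\Delta_m$ for all $(n,s)\in T_m$. Then each empirical criterion lies strictly on the same side of $a_n$ as its limiting value. By (2.1), the adaptive rule, applied to the reference population, prescribes selection exactly when $s=t_{n+1}$. By induction on the moves, the coupled algorithms have equal states up to and including the $m$-th selection. Therefore

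$$B_m\subset\bigcup_{(n,s)\in T_m}\{d_{n,s}\ge\Delta_m\}.$$

Fix $(n,s)\in T_m$, and abbreviate $H=H^{(n)}_{t_n,s}$ and $L=L^{(n)}_{t_n,s}$. If $L=0$, then $d_{n,s}=0$. Otherwise, let $\kappa$ be the image of the probability measure $\operatorname{osc}(h)H(dh)/L$ under $h\mapsto h/\operatorname{osc}(h)$. Mutation only appends coordinates, so $\pi^N_{t_n,s}$ and $\pi_{t_n,s}$ are the marginals of $\eta^N_{n+1}$ and $\eta_{n+1}$ on $E_{0:s}$. Condition $(H)$ thus reads

$$d_{n,s}\le L\int|[\eta_{n+1}^N-\eta_{n+1}](f)|\,\kappa(df).$$

Proposition 3.2 with $\sigma=\sigma_{n+1}$ gives $\mathbb P(d_{n,s}\ge\Delta_m)\le6\exp(-2N\Delta_m^2/K_m)$. Sum over $T_m$. ∎

The journal version [4] does not test the criterion at $s=t_n$. The same proof applies there, with these pairs removed from $T_m$.

### 4.2 Randomized thresholds

**Proof of (2.3):** The set $\{\mathcal H^{(n)}_{t,s}(\pi_{t,s}):n\ge0,\ 0\le t\le s\}$ is countable and does not depend on the thresholds. Almost surely no $A_n$ belongs to it, and then $\Delta_m>0$ for every $m$.

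Put $C=6(t_m+m)$, so that $\log C\ge1$. A probability bounded by $Ce^{-x}$ is also bounded by $(Ce^{-x})^{1/\log C}=e\cdot e^{-x/\log C}$. Hence (2.2) gives (2.3) with

$$\epsilon(m)^2=\frac{2\Delta_m^2}{K_m\log C}.$$

This quantity involves only the thresholds $A_0,\dots,A_{m-1}$. The proof of Theorem 2.1 is complete. ∎

## Appendix

### Proof of the uniform bound (2.5)

This is the standard Doeblin argument, whose conclusions [3] quotes from [2, Chapter 4]. We include it so that no estimate is imported. The functions $Q_{p,n}1$ depend only on the $p$-th excursion. For $p<n$ the same holds for $Q_{p,n}f$, because $f$ is a function of $(U_{n-1},U_n)$.

*The ratios $q_{p,n}$.* Let $p+\ell\le n$, and write $h=Q_{p+\ell,n}1$ and $\mathcal M=\mathcal M_{p,p+\ell}$. By $(M)$, the function $Q_{p,n}1=Q_{p,p+\ell}h$ lies between $c\,\mathcal Mh$ and $\bar rc\,\mathcal Mh$ for some $c>0$, and $\inf\mathcal Mh\ge\delta\sup\mathcal Mh$. Hence

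$$q_{p,n}\le\bar r/\delta\qquad(p\le n-\ell).$$

For any $p<n$, appending $\ell$ or $\ell-1$ further potentials gives $q_{p,n}\le\bar r\,q_{p,n+\ell}$ and $q_{p,n}\le\underline r\,q_{p,n+\ell-1}$. Multiplying these bounds, and noting that $q_{n,n}=1$, we get

$$q_{p,n}^2\le\underline r\,\bar r^3/\delta^2\qquad(p\le n).$$

*The oscillations.* Let $p+\ell\le n-1$, with $h$ and $\mathcal M$ as above. Then $P_{p,n}f=\mathcal K(P_{p+\ell,n}f)$, where $\mathcal K\varphi=Q_{p,p+\ell}(h\varphi)/Q_{p,p+\ell}h$ is a Markov kernel between excursion spaces. The factor $\mathcal G_p$ cancels in this quotient. So, for bounded $\varphi\ge0$ and all $x,y$,

$$\mathcal K\varphi(x)\ge\frac1{\underline r}\,\frac{\mathcal M(h\varphi)(x)}{\mathcal Mh(x)}\ge\frac{\delta^2}{\underline r}\,\frac{\mathcal M(h\varphi)(y)}{\mathcal Mh(y)}.$$

Fixing $y$, we see that the measures $\mathcal K(x,\cdot)$ share a component of mass $\theta=\delta^2/\underline r$. Thus $\mathcal K$ multiplies oscillations by at most $1-\theta$, and iteration gives

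$$\operatorname{osc}(P_{p,n}f)\le(1-\theta)^{\lfloor(n-1-p)/\ell\rfloor}\qquad(p<n).$$

Separating the indices $p>n-\ell$, of which there are at most $\ell$, from the others, we conclude that

$$\sigma_n(f)\le\frac{\ell\,\underline r\,\bar r^3}{\delta^2}+\frac{\bar r^2}{\delta^2}\cdot\frac\ell\theta\le\frac{2\ell\,\underline r\,\bar r^3}{\delta^4}.$$

The proof of Theorem 2.2 is complete. ∎
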